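# The Importance Markov Chain with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Importance Markov chain of Andral, Douc, Marival and Robert turns an instrumental Markov chain into an unweighted sample by repeating each state a random number of times. This adds a replication term to the variance of importance sampling. Its minimum is known when the number of replicas depends on the current state only. We ask how small it can be when the replication step also carries $b$ bits of memory. For test functions of Hölder smoothness $s>0$ in dimension $d$, the answer is of exact order $b^{-2s/d}$, for every instrumental kernel satisfying a local minorization. An explicit algorithm attains this rate and is almost as good as the best memoryless rule on every other test function. A memory growing arbitrarily slowly removes the replication term altogether, which no geometrically ergodic chain can do when the instrumental kernel is atomless. For independent proposals, we also find the sharp order of the gain on $D\ge b$ prescribed test functions.

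## 1 Introduction

Importance sampling approximates a target $\pi$ by weighting draws from an instrumental distribution $\tilde\pi$. When an unweighted sample is required, the weights must be replaced by integers. The Importance Markov chain (IMC) of [1], which builds on [2, 3], does this while the simulation runs. Each state $\tilde X_k$ of a $\tilde\pi$-invariant chain is output $\tilde N_k$ times, where $\tilde N_k$ has conditional mean $\kappa\varrho(\tilde X_k)$, $\varrho=\mathrm d\pi/\mathrm d\tilde\pi$, and $\kappa$ sets the length of the output. With $h_0=h-\pi h$, the asymptotic variance obtained in [1] is
$$\sigma^2(h)=\kappa\,\tilde\sigma^2(\varrho h_0)+\kappa^{-1}\hat\sigma^2(h_0).$$
The first term comes from importance sampling and the second from replication. The latter is minimized by rounding each weight at random to a neighbouring integer [1, Section 4.6].

This minimization ranges over rules that know nothing of their earlier rounding errors. Yet the IMC already lives on an extended space, which could store some of these errors so that they are compensated later. What is such a memory worth? Our main result is that, on the unit cube of dimension $d$,
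$$\inf_{\text{rules with }b\text{ bits}}\ \sup_{\|h\|_s\le1}\hat\sigma^2(h_0)\asymp b^{-2s/d}\qquad\text{for every }s>0,$$
where $\|\cdot\|_s$ is the Hölder norm. A replication noise of size $\delta$ therefore costs about $\delta^{-d/s}$ bits, as many as are needed to describe one function of the class to accuracy $\delta$ [4].

Dependent rounding is a familiar way of reducing variance. Stratified resampling along the Hilbert curve [5, 6] has variance $O(n^{-1-2s/d})$ for $s\le1$ and $d>1$, but it stores and sorts all $n$ points. The cube method [7] and the Gram–Schmidt walk design [8] also use the whole sample. Online methods come from discrepancy theory [9, 10, 11, 12]. The closest to ours is that of Smirnov and Vershynin [12]. We borrow their walk confined to a box, with coordinates indexed by dyadic cells, and their idea of passing refused points to further copies of the walk. Rounding by a martingale is as in [7], and giving more bits to coarser scales is classical in approximation theory.

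What we add to these tools is a covariance inequality for a lazy version of the walk, and a cascade of decreasing resolutions that loses no logarithm in the memory. We also prove matching lower bounds. Memory lower bounds are known for estimating sums of coin flips [13], but we know of none for rounding, where the algorithm chooses its own errors and may choose them to be easy to remember.

The rest of the article proceeds as follows.

1. After fixing notation, we study the *balancing walk*, which is the building block of the algorithm (Section 3).
2. We define the IMC with memory, bound its replication variance, and prove geometric ergodicity and a central limit theorem (Section 4).
3. We prove three lower bounds (Section 5) and show on a toy example that the last one is sharp (Section 6).

## 2 Notations

We write $[k:\ell]=\{k,\dots,\ell\}$ and $x=\lfloor x\rfloor+\langle x\rangle$. The Euclidean norm and inner product are $|u|$ and $u\cdot u'$. For a random vector, $\|U\|=(\mathbb E|U|^2)^{1/2}$.

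Except in Sections 5.3 and 6, the state space is $\mathsf X=[0,1)^d$. For $s>0$ let $t=\lceil s\rceil-1$. Then $\|h\|_s$ is the largest of the supremum norms of the partial derivatives of $h$ of order at most $t$, and of the $(s-t)$-Hölder constants of those of order $t$. Note that $\|h_0\|_s\le2\|h\|_s$. Constants $c,C>0$ may change from line to line and never depend on $b$ or $n$.

Fix $\pi\ll\tilde\pi$ and $\kappa>0$, and put $\varrho_\kappa=\kappa\varrho$. The optimal memoryless kernel $\tilde R_{\rm opt}(x,\cdot)$ of [1] is the law of $\lfloor\varrho_\kappa(x)\rfloor+\mathrm{Ber}(\langle\varrho_\kappa(x)\rangle)$. Its replication variance is
$$\hat\sigma^2_{\rm opt}(h)=\tilde\pi(vh^2),\qquad v=\langle\varrho_\kappa\rangle(1-\langle\varrho_\kappa\rangle).$$
We assume throughout:

**(H1)** The chain $(\tilde X_k)_{k\ge0}$ has a $\tilde\pi$-invariant kernel $Q$, and $\tilde X_0\sim\tilde\pi$.

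## 3 The balancing walk

### 3.1 Formal definition

Let $\mathsf B=\prod_{i=1}^m[0:L_i-1]$, and let $\Phi_1,\dots,\Phi_n\in\mathbb Z^m$ be deterministic steps such that
$$\sum_{i=1}^m|\Phi_{k,i}|/L_i\le1/2.\tag{1}$$
Fix $p\in(0,1/2]$. Let $Z_0$ be uniform on $\mathsf B$. Independently, let $\chi_1,\chi_2,\dots$ be i.i.d., equal to $1,-1,0$ with probabilities $p/2,p/2,1-p$. The *signs* $\tau_k$ and positions $Z_k$ of the walk are
$$\tau_k=\chi_k\mathbf 1\{Z_{k-1}+\chi_k\Phi_k\in\mathsf B\},\qquad Z_k=Z_{k-1}+\tau_k\Phi_k.$$

Parts (i) and (ii) below are essentially in [12]. Part (iii) says that balancing some directions does almost no harm in the others.

**Lemma 1.** *For all $\theta\in\mathbb R^m$ and $c_1,\dots,c_n\in\mathbb R$:*

*(i) $Z_k$ is uniform on $\mathsf B$, and $\mathbb P(\tau_k=1)=\mathbb P(\tau_k=-1)\ge p/4$;*

*(ii) $\mathbb E\big(\sum_k\tau_k\,\theta\cdot\Phi_k\big)^2\le\sum_i\theta_i^2L_i^2$;*

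*(iii) $\mathbb E\big(\sum_kc_k\tau_k\big)^2\le(1-p)^{-1}\sum_kc_k^2\,\mathbb E\tau_k^2$.*

*Proof.* Suppose $Z_{k-1}$ is uniform. Every triple $(z,\tau,z+\tau\Phi_k)$ with $\tau=\pm1$ and both ends in $\mathsf B$ then has probability $p/(2|\mathsf B|)$. Hence
$$(Z_{k-1},\tau_k,Z_k)\overset{\rm law}=(Z_k,-\tau_k,Z_{k-1}).\tag{2}$$
So $Z_k$ is uniform and $\tau_k$ is symmetric. By (1) and a union bound, a proposed move leaves $\mathsf B$ with probability at most $1/2$. This proves (i).

The sum in (ii) is $\theta\cdot Z_n-\theta\cdot Z_0$. The two terms have the same mean, and each has variance at most $\sum_i\theta_i^2L_i^2/12$.

For (iii), let $u_k(z)=\mathbb E[\sum_{j=k+1}^nc_j\tau_j\mid Z_k=z]$ and $E_k=\mathbb E\,u_k(Z_k)^2$. Fix $k$ and set
$$F=c_k\tau_k,\qquad U=u_k(Z_{k-1}),\qquad G=u_k(Z_k)-U.$$
By (2), $\mathbb E[FU]=-\mathbb E[Fu_k(Z_k)]$. Also $\mathbb EU^2=E_k=\mathbb E(U+G)^2$, so $2\mathbb E[UG]=-\mathbb EG^2$. The Markov property gives
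$$u_{k-1}(Z_{k-1})=U+\mathbb E[F+G\mid Z_{k-1}].$$
Now $F+G$ vanishes unless $\chi_k\ne0$, an event of conditional probability $p$. Squaring and using the Cauchy–Schwarz inequality,
$$E_{k-1}-E_k\le2\mathbb E[FU]-\mathbb EG^2+p\,\mathbb E(F+G)^2\le-2\mathbb E[Fu_k(Z_k)]+\frac p{1-p}\mathbb EF^2,$$
where we used $(F+G)^2\le F^2/(1-p)+G^2/p$. Summing over $k$, with $E_n=0\le E_0$, yields
$$2\sum_{k<j}c_kc_j\mathbb E[\tau_k\tau_j]\le\frac p{1-p}\sum_kc_k^2\,\mathbb E\tau_k^2,$$
which is (iii). ∎

### 3.2 Application to smooth functions

We choose the steps so that every smooth function is close to a linear form in them.

**Lemma 2.** *For each integer $J\ge0$ there are a box $\mathsf B_J$ with $\log_2|\mathsf B_J|\le C2^{Jd}$ and steps $\Phi^J(x,\alpha)$, for $(x,\alpha)\in\mathsf X\times[0,1]$, that satisfy (1) and $\Phi^J(x,0)=0$, with the following property. If $\|h\|_s\le1$, there is a vector $\theta$ such that*
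$$\sup_{x,\alpha}|\alpha h(x)-\theta\cdot\Phi^J(x,\alpha)|\le C2^{-Js},\qquad\sum_i\theta_i^2L_i^2\le C\big(2^{J(d-2s)}+(J+1)^5\big).$$
*The constant $C$ depends only on $(s,d)$.*

*Proof.* Let $r$ be the number of multi-indices $\gamma$ of degree at most $t$. The coordinates are the pairs $i=(\mathsf A,\gamma)$, where $\mathsf A=a+[0,2^{-\ell})^d$ is a dyadic cube of level $\ell\in[0:J]$. Put $q_\ell=2^{(t+2)(J-\ell)}$ and
$$\phi_i(x)=\mathbf 1_{\mathsf A}(x)\big(2^\ell(x-a)\big)^\gamma,\qquad\Phi_i^J(x,\alpha)=\lfloor q_\ell\,\alpha\,\phi_i(x)\rfloor,\qquad L_i=4r(J-\ell+1)^2q_\ell.$$
Each $x$ lies in one cube per level and $0\le\phi_i\le1$. So the sum in (1) is at most $\sum_{j\ge1}1/(4j^2)<1/2$. Moreover
$$\log_2|\mathsf B_J|\le C\sum_{\ell\le J}2^{\ell d}(J-\ell+1)\le C2^{Jd}.$$

Let $h_{\mathsf A}$ be the Taylor polynomial of $h$ of degree $t$ at $a$, so that $|h-h_{\mathsf A}|\le C2^{-\ell s}$ on $\mathsf A$. Let $\mathsf A^-$ be the parent of $\mathsf A$, with $h_{\mathsf X^-}=0$, and write
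$$(h_{\mathsf A}-h_{\mathsf A^-})\mathbf 1_{\mathsf A}=\sum_\gamma c_{\mathsf A,\gamma}\phi_{\mathsf A,\gamma}.$$
All norms on polynomials of degree at most $t$ are equivalent, so $|c_i|\le C2^{-\ell s}$. By telescoping, $|h-\sum_ic_i\phi_i|\le C2^{-Js}$.

Take $\theta_i=c_i/q_\ell$. Since $t+2\ge s+1$, the integer parts add an error of at most $C\sum_\ell2^{-\ell s}/q_\ell\le C2^{-Js}$. Finally,
$$\sum_i\theta_i^2L_i^2\le C\sum_{\ell\le J}2^{\ell(d-2s)}(J-\ell+1)^4.$$
This is at most $C2^{J(d-2s)}$ if $d>2s$, and at most $C(J+1)^5$ otherwise. ∎

## 4 The Importance Markov chain with memory

### 4.1 The extended Markov chain

A *replication rule* has a memory $W_k\in\mathsf W$, with $W_0$ independent of the instrumental chain. Given this chain and its own past, it draws at step $k$
$$(\tilde N_k,W_k)\sim\tilde R_k(\tilde X_k,W_{k-1};\cdot)$$
and outputs $\tilde N_k$ replicas of $\tilde X_k$. We assume $\mathbb E\tilde N_k<\infty$. The rule *has $b$ bits* if $|\mathsf W|\le2^b$, where $b\ge1$ is an integer.

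Only what is carried from one step to the next is counted. The kernels $\tilde R_k$ are arbitrary and may depend on $k$, $Q$ and $\pi$. The rule is *homogeneous* if they do not depend on $k$. Define
$$e_k=\tilde N_k-\varrho_\kappa(\tilde X_k),\qquad\hat\sigma_n^2(h)=\frac1n\mathbb E\Big(\sum_{k=1}^ne_kh(\tilde X_k)\Big)^2,\qquad\hat\sigma^2(h)=\limsup_n\hat\sigma_n^2(h).$$
The unbiasedness assumption of [1] becomes:

**(H2)** For all $k$, $\mathbb E[\tilde N_k\mid\tilde X_{0:\infty}]=\varrho_\kappa(\tilde X_k)$.

Under (H2), conditioning on the instrumental path gives
$$\frac1n\mathrm{Var}\sum_{k=1}^n\tilde N_kh_0(\tilde X_k)=\frac{\kappa^2}n\mathrm{Var}\sum_{k=1}^n(\varrho h_0)(\tilde X_k)+\hat\sigma_n^2(h_0).\tag{3}$$
Thus $\hat\sigma^2$ is still exactly the excess over importance sampling. We speak of a *rounding rule* if each $\tilde N_k$ has law $\tilde R_{\rm opt}(\tilde X_k,\cdot)$ given $\tilde X_{0:\infty}$. Such a rule satisfies (H2) and $|e_k|\le1$.

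Our rule is a cascade of balancing walks. Fix $J\ge0$, and let $M$ be the smallest integer with $(1-p/4)^M\le2^{-2s-1}$. Put
$$j_*=M(J+1),\qquad J_j=J-\lfloor j/M\rfloor\quad(0\le j<j_*),\qquad\eta=2^{-J(d+2s+1)}.$$
The memory is $W=(Z^j)_{j<j_*}\in\prod_j\mathsf B_{J_j}$. Later walks treat fewer points, so they can use coarser grids.

**Algorithm 1.** Draw $W$ uniformly. For $k=1,\dots,n$:

1. Draw $\tilde X_k\sim Q(\tilde X_{k-1},\cdot)$ and set $y\leftarrow\langle\varrho_\kappa(\tilde X_k)\rangle$.
2. With probability $\eta$, refresh $W$ by a new uniform draw.
3. For $j=0,\dots,j_*-1$: set $\alpha\leftarrow\min(y,1-y)$, update the walk $Z^j$ with step $\Phi^{J_j}(\tilde X_k,\alpha)$, and set $y\leftarrow y+\tau\alpha$, where $\tau$ is the resulting sign.
4. Output $\tilde N_k=\lfloor\varrho_\kappa(\tilde X_k)\rfloor+\mathrm{Ber}(y)$ replicas of $\tilde X_k$.

The replication step uses only $\tilde X_k$ and $\varrho_\kappa(\tilde X_k)$, so no normalizing constant is needed. The loop in line 3 can stop once $y\in\{0,1\}$. The proof below shows that it then updates $O(J+1)$ integers on average.

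### 4.2 Replication variance

**Theorem 1.** *Let $s>0$ and $p\in(0,1/2]$. For every $b$ there is a homogeneous rounding rule with $b$ bits such that, for every $Q$ satisfying (H1) and every $n$:*

*(i) $\hat\sigma_n^2(h)\le(1-p)^{-1}\hat\sigma_{\rm opt}^2(h)$ for all $h\in L^2(\tilde\pi)$;*

*(ii) for a constant $C$ depending only on $(s,d,p)$,*
$$\hat\sigma_n^2(h)\le C\|h\|_s^2\Big(b^{-2s/d}+\frac{b^{1-2s/d}+\log^6(2b)}n\Big).$$

*Proof.* By Lemma 2, Algorithm 1 uses at most $CM\sum_{i\le J}2^{(J-i)d}\le C_02^{Jd}$ bits. If $b<C_0$, the kernel $\tilde R_{\rm opt}$ satisfies the theorem. Otherwise take the largest $J$ with $C_02^{Jd}\le b$. We condition throughout on $\tilde X_k=x_k$ for all $k$, and first omit line 2.

Let $y_k^j$ be the value of $y$ on entering stage $j$ at time $k$. Let $\alpha_k^j$ and $\tau_k^j$ be the corresponding values of $\alpha$ and $\tau$, and $B_k$ the Bernoulli variable of line 4. Then
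$$\sum_ke_kh(x_k)=\sum_{j<j_*}A_j+A_*,\qquad A_j=\sum_k\tau_k^j\alpha_k^jh(x_k),\qquad A_*=\sum_k(B_k-y_k^{j_*})h(x_k).$$

Let $\mathcal G_j$ be generated by the randomness of the stages before $j$, at all times. No stage is affected by later ones. Given $\mathcal G_j$, stage $j$ is therefore a balancing walk with deterministic steps, and $\mathbb E[\tau_k^j\mid\mathcal G_j]=0$.

It follows that $A_0,\dots,A_{j_*-1},A_*$ are centred and orthogonal. It also follows that $y_k^0,\dots,y_k^{j_*},B_k$ is a $[0,1]$-valued martingale ending in $\{0,1\}$. So we have a rounding rule, and
$$\sum_{j<j_*}\mathbb E(\tau_k^j\alpha_k^j)^2+\mathbb E(B_k-y_k^{j_*})^2=v(x_k).$$
Apply Lemma 1(iii) to each $A_j$ given $\mathcal G_j$, and use conditional independence for $A_*$. This gives
$$\mathbb E\Big(\sum_ke_kh(x_k)\Big)^2\le(1-p)^{-1}\sum_kv(x_k)h(x_k)^2.\tag{4}$$

Now let $\|h\|_s\le1$. If $\alpha_k^j>0$, one of the two signs $\pm1$ sends $y$ to $\{0,1\}$, where it stays. With $i=\lfloor j/M\rfloor$, Lemma 1(i) gives
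$$\mathbb P(0<y_k^j<1)\le(1-p/4)^j\le2^{-(2s+1)i}.$$
Take $\theta$ from Lemma 2 at depth $J-i$ and write
$$\alpha_k^jh(x_k)=\theta\cdot\Phi^{J-i}(x_k,\alpha_k^j)+c_k,\qquad|c_k|\le C2^{-(J-i)s}\mathbf 1\{\alpha_k^j>0\}.$$
Parts (ii) and (iii) of Lemma 1, applied given $\mathcal G_j$, yield
$$\mathbb EA_j^2\le C\big(n2^{-2Js}2^{-i}+2^{(J-i)(d-2s)}+(J+1)^5\big).$$
Also $\mathbb EA_*^2\le n2^{-(2s+1)(J+1)}$. Summing over the stages,
$$\mathbb E\Big(\sum_ke_kh(x_k)\Big)^2\le Cn2^{-2Js}+C\big(2^{J(d-2s)}+(J+1)^6\big).\tag{5}$$

Finally, restore line 2 and condition on the refresh times. They cut the run into independent centred pieces, at most $1+\eta n$ on average, and (4) and (5) apply to each piece. Since $\eta(2^{J(d-2s)}+(J+1)^6)\le C2^{-2Js}$, both bounds persist. We conclude by integrating over the path and using $2^{Jd}\asymp b$. ∎

**Remark 1.** Bounds (4) and (5) hold for every sequence of points and weights. They require no mixing of $Q$ and no regularity of $\varrho$.

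### 4.3 Geometric ergodicity and Central Limit Theorem

The average of the output after $n$ instrumental steps is
$$\hat I_n(h)=\sum_{k\le n}\tilde N_kh(\tilde X_k)\Big/\sum_{k\le n}\tilde N_k.$$
As in [1], the output is made Markovian by attaching to each replica of $(\tilde X_k,W_k,\tilde N_k)$ a counter of the replicas still to come. Let $P$ be the resulting kernel. For brevity we treat only uniformly minorized instrumental kernels.

**(H$_{\rm unif}$)** The function $\varrho_\kappa$ is bounded, and there are $\varepsilon>0$ and a probability measure $\nu$ such that $Q(x,\cdot)\ge\varepsilon\nu$ for all $x$ and $\nu(0<\varrho_\kappa<2)>0$.

**Proposition 2.** *Assume (H$_{\rm unif}$) and use Algorithm 1. Then $P$ is uniformly geometrically ergodic, and its invariant law has marginal $\pi$ on $\mathsf X$. For bounded $h$,*
$$\sqrt n\,(\hat I_n(h)-\pi h)\rightsquigarrow\mathcal N\big(0,\tilde\sigma^2(\varrho h_0)+\kappa^{-2}\hat\sigma^2(h_0)\big),$$
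*where $\tilde\sigma^2$ is the asymptotic variance for $Q$.*

*Proof.* Let $\bar\nu$ be the law of $(\tilde X_1,W_1,\tilde N_1)$ when $\tilde X_1\sim\nu$ and the memory is refreshed. The kernel of the chain $(\tilde X_k,W_k,\tilde N_k)$ is bounded below by $\varepsilon\eta\bar\nu$. This chain is therefore uniformly ergodic and satisfies the central limit theorem for bounded functions [14]. Identity (3) and Slutsky's lemma give the last claim.

Let $\hat\pi$ be its invariant law. The $(x,n)$-marginal of $\hat\pi$ is $\tilde\pi(\mathrm dx)\tilde R_{\rm opt}(x,\mathrm dn)$, since this is the law of every $(\tilde X_k,\tilde N_k)$. Giving mass $\kappa^{-1}\hat\pi(\mathrm dx\,\mathrm dw\,\mathrm dn)$ to each counter value in $[0:n-1]$ defines a $P$-invariant probability [1, Section 4.2]. Its marginal on $\mathsf X$ is $\pi$.

Let $\bar N$ be an integer bounding the counts. The counter reaches $0$ within $\bar N-1$ steps. From counter $0$ we have $P\ge\delta\nu'$, where $\delta=\varepsilon\eta\bar\nu(n=1)>0$ and $\nu'$ is $\bar\nu(\cdot\mid n=1)$ with counter $0$. Hence $P^{\bar N}\ge\delta^{\bar N}\nu'$ from every state. ∎

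### 4.4 Removing the replication term

We now let the size of the memory depend on time.

**Theorem 3.** *Let $(b_k)$ be positive integers increasing to infinity, however slowly. There is a rounding rule using at most $b_k$ bits at step $k$ such that $\hat\sigma^2(h)=0$ for all $h\in L^2(\tilde\pi)$ and all $Q$ satisfying (H1).*

*Proof.* On the time interval $[2^i:2^{i+1}-1]$, run a fresh copy of the rule of Theorem 1 with $s=1$, $p=1/2$ and $\min(b_{2^i},i+1)$ bits. Given the path, the contributions of these intervals are independent and centred. For Lipschitz $h$, Theorem 1(ii) shows that any initial segment of the $i$th interval contributes $o(2^i)$ to the second moment. Thus $\hat\sigma_n(h)\to0$.

By Theorem 1(i), each $\hat\sigma_n$ is a seminorm bounded by the norm of $L^2(\tilde\pi)$. Lipschitz functions are dense in this space, which concludes the proof. ∎

**Remark 2.** Suppose the instrumental chain is ergodic and $h\in L^2(\tilde\pi)\cap L^1(\pi)$. By Slutsky's lemma, any $\sqrt n$ central limit theorem for self-normalized importance sampling then holds for $\hat I_n(h)$, with the same variance. Theorem 3 extends to every standard Borel space through a Borel injection into $[0,1)$.

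## 5 Lower bounds

### 5.1 The optimal trade-off between memory and variance

**(H$_{\rm sml}$)** There are $\varepsilon\in(0,1)$ and a set $\mathsf C$, of positive Lebesgue and $\tilde\pi$ measure, such that for all $x\in\mathsf C$,
$$Q(x,\cdot)\ge\varepsilon\nu\qquad\text{and}\qquad\mathrm{dist}(\varrho_\kappa(x),\mathbb Z)\ge\varepsilon,$$
where $\nu$ is the uniform law on $\mathsf C$.

This holds for independent sampling and for Metropolis–Hastings kernels when the densities involved are positive and continuous, unless $\varrho_\kappa$ is almost everywhere an integer.

**Theorem 4.** *Assume (H$_{\rm sml}$) and let $s>0$. There are $c,C,K>0$ such that, for all $b$,*
$$c\,b^{-2s/d}\le\inf\ \sup_{\|h\|_s\le1}\hat\sigma^2(h_0)\le C\,b^{-2s/d}.$$
*If $s<d/2$, then also, for all $b$ and all $n\ge K$,*
$$c\,(n\wedge b)^{-2s/d}\le\inf\ \sup_{\|h\|_s\le1}\hat\sigma_n^2(h_0)\le C\,(n\wedge b)^{-2s/d}.$$
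*The infima may be taken over all rules with $b$ bits, unbiased or not, or over homogeneous rounding rules with $b$ bits.*

*Proof.* The upper bounds follow from Theorem 1, used with $n\wedge b$ bits for the second one. For the lower bounds, see Appendix A.1. ∎

**Remark 3.** For $s<d/2$, one pass and $n$ bits thus give the average $n^{-1}\sum_k\tilde N_kh(\tilde X_k)$ a replication variance of order $n^{-1-2s/d}$, and more memory cannot improve this order. For $s\le1$, this is the rate that [6] obtains by sorting the whole sample. Unlike in [6], our total number of replicas is random.

### 5.2 Arbitrary memory and fast mixing

Theorem 3 has a cost in terms of mixing. The next result applies whenever $(\tilde X_k,W_k,\tilde N_k)$ is a stationary geometrically ergodic chain, however large $\mathsf W$ is.

**Proposition 5.** *Suppose that $Q(x,\cdot)$ is atomless for every $x$. Consider a rounding rule such that $(\tilde X_k,\tilde N_k)_{k\ge1}$ is stationary with summable strong mixing coefficients. Then $\sup_{|h|\le1}\hat\sigma^2(h_0)\ge\tilde\pi(v)$.*

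*Proof.* The covariance of two variables bounded by $1$ is at most four times their strong mixing coefficient [15]. Hence, for $|h|\le1$,
$$\hat\sigma^2(h)=\tilde\pi(vh^2)+2\sum_{k\ge2}\mathbb E[e_1e_kh(\tilde X_1)h(\tilde X_k)],$$
and the terms have a summable bound that does not depend on $h$.

Let $h$ take independent uniform signs on the dyadic cubes of level $J$. Averaged over the signs, the $k$th term is $\mathbb E[e_1e_k\mathbf 1\{\tilde X_1,\tilde X_k\text{ share a cube}\}]$. It tends to $0$ as $J\to\infty$, because $\tilde X_1\ne\tilde X_k$ almost surely. So the average of $\hat\sigma^2(h)$ tends to $\tilde\pi(v)$.

The average of $(\pi h)^2$ tends to $0$, since $\pi\ll\tilde\pi=\tilde\pi Q$ is atomless. We conclude with $|\hat\sigma(h_0)-\hat\sigma(h)|\le|\pi h|\,\hat\sigma(1)$. ∎

### 5.3 Many test functions

The constants of Theorem 4 depend on the dimension. The next bound holds on any state space. It shows that $\tilde R_{\rm opt}$ remains optimal to first order as long as there are far fewer bits than test functions.

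**Theorem 6.** *Suppose that $Q(x,\cdot)=\tilde\pi$ for all $x$. Let $h_1,\dots,h_D$ be orthonormal in $L^2(\tilde\pi)$, with $\sum_ih_i^2\le\Lambda D$. Every rounding rule with $b\le D$ bits satisfies*
$$\frac1D\sum_{i=1}^D\hat\sigma^2(h_i)\ge\frac1D\sum_{i=1}^D\hat\sigma_{\rm opt}^2(h_i)-C\Lambda\sqrt{\frac b{D\log(\mathrm eD/b)}},$$
*where $C$ is a universal constant.*

*Proof.* See Appendix A.2. ∎

## 6 Toy example: sharpness of Theorem 6

One might expect $b$ bits to help with about $b$ functions, for an average gain of order $b/D$. In fact the larger gain allowed by Theorem 6 is attained, logarithm included.

Let $\mathsf X=[1:r]\times\{0,1\}^m$ with $m\ge4$. Let $\pi=\tilde\pi$ be uniform and $\kappa=1/2$, with independent proposals. The rule keeps one register for each $i\in[1:r]$, initially empty. When a point $(i,y)$ arrives:

- if register $i$ is empty, it draws $e=\pm1/2$ uniformly, outputs $1/2+e$ replicas and stores $(y,e)$;
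- if register $i$ holds $(y',e')$, it outputs $1/2-(-1)^{y\cdot y'}e'$ replicas and empties the register.

This is a rounding rule with $b=r(m+2)$ bits. Define
$$\mathcal Wh(i,y)=2^{-m/2}\sum_{y'}(-1)^{y\cdot y'}h(i,y').$$
Given the path, the matched pairs contribute independent centred terms $\pm\frac12\big(h(i,y')-(-1)^{y\cdot y'}h(i,y)\big)$. Each register completes pairs at rate $1/(2r)$. Therefore
$$\hat\sigma^2(h)=\tfrac14\big(\tilde\pi(h^2)-2^{-m/2}\tilde\pi(h\,\mathcal Wh)\big).$$

The operator $\mathcal W$ is a symmetric involution of trace zero, so its fixed space has dimension $D=r2^{m-1}\ge b$. An orthonormal basis of this space satisfies $\sum_ih_i^2\le|\mathsf X|=2D$. Each of its elements gains $2^{-m/2}/4$ over $\tilde R_{\rm opt}$. Since $b/D=(m+2)2^{1-m}$, this gain has the order $\sqrt{b/(D\log(\mathrm eD/b))}$, uniformly in $r$ and $m$.

## 7 Conclusion

The variance that separates the Importance Markov chain from importance sampling is governed by the memory of the replication step. With $b$ bits its optimal order on a Hölder class is $b^{-2s/d}$, and this is achieved without changing the law of any individual number of replicas.

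Our results concern orders of magnitude. The constants of Algorithm 1 grow quickly with $s$ and $d$, and we have not assessed it numerically. For $s\ge d/2$, Theorem 4 settles the asymptotic variance but leaves the exact order at a finite horizon open.

## Appendix A. Postponed proofs

Both proofs use the following decomposition. Let $H:\mathsf X\to\mathbb R^D$ be bounded, and put
$$H_k=H(\tilde X_k),\qquad Y=\sum_{k=1}^ne_kH_k,\qquad\mathcal F_k=\sigma(\tilde X_{0:k},W_{0:k},\tilde N_{1:k}).$$
We may assume $\mathbb E|Y|^2<\infty$, since otherwise there is nothing to prove. By the Markov property,
$$u_k=\mathbb E\Big[\sum_{j=k+1}^ne_jH_j\,\Big|\,\mathcal F_k\Big]$$
is a function of $(\tilde X_k,W_k)$. For $q<q'\le n$,
$$\mathbb E[Y\mid\mathcal F_{q'}]-\mathbb E[Y\mid\mathcal F_q]=\sum_{k=q+1}^{q'}e_kH_k-(u_q-u_{q'}).\tag{6}$$
These increments are orthogonal over disjoint blocks. So the errors of a block can be compensated from outside only through the states at its two ends.

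### A.1 Proof of the lower bounds in Theorem 4

Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\mathrm{Leb}(\{\psi\ne1\}\cap\mathsf X)\le\mathrm{Leb}(\mathsf C)/64$. Given an integer $T\ge2$, let
$$L=\big\lceil(128\,T/\mathrm{Leb}(\mathsf C))^{1/d}\big\rceil,\qquad D=L^d\le CT.$$
Divide $\mathsf X$ into $D$ cells of side $1/L$. Any union of $2T$ cells has $\nu$-measure at most $1/64$.

Let $\psi_i$ be $\psi$ rescaled to cell $i$, let $\Psi=(\psi_i)_{i\le D}$, and take $H=\Psi-\pi\Psi$. The supports are disjoint, so for a small constant $c_0$ all the functions
$$h^\omega=c_0L^{-s}\,\omega\cdot\Psi,\qquad\omega\in\{\pm1\}^D,$$
satisfy $\|h^\omega\|_s\le1$. Averaging over $\omega$ gives
$$\max_\omega\hat\sigma_n^2(h_0^\omega)\ge c\,T^{-2s/d}\,n^{-1}\mathbb E|Y|^2.\tag{7}$$

**Lemma 3.** *There are an integer $K\ge2$ and $c>0$ with the following property. Let $T\ge Kb$ and $q\ge0$. Let $V$ be a random vector belonging to a set of at most $4^b$ vectors determined by $(\tilde X_q,\tilde X_{q+T})$. Then*
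$$\mathbb E\Big|\sum_{k=q+1}^{q+T}e_kH_k-V\Big|^2\ge cT.$$

*Proof.* The vector in question is
$$R=\sum_{k=q+1}^{q+T}e_k\Psi(\tilde X_k)-V',\qquad V'=V+\Big(\sum_{k=q+1}^{q+T}e_k\Big)\pi\Psi.$$
Let $I=\{i:|V_i'|\ge\varepsilon/2\}$. For a fixed vector $V$, as $a$ ranges over $\mathbb R$, each indicator $\mathbf 1\{|V_i+a\,\pi\psi_i|\ge\varepsilon/2\}$ has at most two breakpoints. So $I$ belongs to a family $\mathcal I$ of at most $4^b(4D+1)$ sets, determined by $(\tilde X_q,\tilde X_{q+T})$.

We use the splitting construction [14]. Whenever $\tilde X_{k-1}\in\mathsf C$, a *regeneration* occurs at time $k$ with probability $\varepsilon$, and $\tilde X_k$ is then drawn from $\nu$. Call $k\in[q+1:q+T-1]$ *free* if regenerations occur at both $k$ and $k+1$. This has probability $\beta=\tilde\pi(\mathsf C)\varepsilon^2$. The number $F$ of free indices satisfies $F\le T$ and $\mathbb EF\ge\beta T/2$, so
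$$\mathbb P(F\ge\beta T/4)\ge\beta/4.$$

Condition on the regeneration indicators of the block and on the non-free points among $\tilde X_{q:q+T}$. This fixes $F$ and $\mathcal I$. Since $\nu(\mathsf C)=1$, the free points are then i.i.d. with law $\nu$. Suppose $F\ge\beta T/4$, and consider two events.

(a) *At most $F/4$ free points are spoiled.* A free point in cell $i$ is spoiled if $\psi_i\ne1$ at this point, or if another $\tilde X_k$ with $k\in[q+1:q+T]$ lies in cell $i$. Each free point is spoiled with probability at most $1/32$. By Markov's inequality, (a) fails with probability at most $1/8$.

(b) *For every $I'\in\mathcal I$ with $|I'|\le2T$, fewer than $F/2$ free points lie in the cells of $I'$.* For one set $I'$, this fails with probability at most $2^F64^{-F/2}=4^{-F}$. So (b) fails with probability at most
$$4^{T/K}(4CT+1)\,4^{-\beta T/4}.$$
If $K$ is large, this is at most $1/4$ for all $T\ge K$.

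Hence, with probability at least $\beta/8$, we have $F\ge\beta T/4$ together with (a) and (b). On this event there are two cases.

- If $|I|>2T$, at least $T$ cells of $I$ are not visited by the block. Each of them has $|R_i|=|V_i'|\ge\varepsilon/2$.
- If $|I|\le2T$, at least $F/4$ free points are unspoiled and lie outside the cells of $I$. They occupy distinct cells. Such a point $\tilde X_k$ lies in $\mathsf C$, and $\tilde N_k$ is an integer, so $|e_k|\ge\varepsilon$. Its cell therefore has $|R_i|=|e_k-V_i'|\ge\varepsilon/2$.

In both cases $|R|^2\ge\beta\varepsilon^2T/64$. ∎

Suppose first that $n\ge Kb$, and take $T=Kb$. Lemma 3 applies to (6) with $V=u_q-u_{q+T}$, because $(W_q,W_{q+T})$ takes at most $4^b$ values. Summing over $\lfloor n/T\rfloor$ disjoint blocks gives $\mathbb E|Y|^2\ge cn$. By (7),
$$\max_\omega\hat\sigma_n^2(h_0^\omega)\ge c\,b^{-2s/d}.$$
The finite family $(h^\omega)$ does not depend on $n$, so the same bound holds for $\hat\sigma^2$.

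If $K\le n<Kb$, take $T=n$ and apply Lemma 3 to $Y$ itself, with $V=0$ and with $1$ in place of $b$. Then (7) gives the lower bound $cn^{-2s/d}$. Since $n\le K(n\wedge b)$, the proof is complete. ∎

### A.2 Proof of Theorem 6

Take $H=(h_1,\dots,h_D)$. Then $\tilde\pi(HH^\top)$ is the identity matrix, and $\Lambda\ge1$. Define
$$a_k=\mathbb E[e_kH_k\mid\mathcal F_{k-1}],\qquad\xi_k=e_kH_k-a_k,\qquad\Delta_k=u_k-u_{k-1}+a_k.$$
By independence, $u_k$ is a function of $W_k$ and $a_k$ is a function of $W_{k-1}$. For unit vectors $z$ we have $|z\cdot a_k|\le\mathbb E|z\cdot H_k|\le1$, so $|a_k|\le1$. Both $\xi_k$ and $\Delta_k$ are martingale differences, and (6) gives
$$\mathbb E|Y|^2\ge\sum_{k=1}^n\mathbb E|\xi_k+\Delta_k|^2.\tag{8}$$
Put
$$x=D/b,\qquad T=\big\lceil\sqrt{Db/\log(\mathrm ex)}\,\big\rceil,\qquad\vartheta=x^{1/3}.$$
The square root is at least $b$. Moreover $T\le2b\sqrt x$ and $\vartheta b\le CT$.

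**Lemma 4.** *Let $S_k=\sum_{j=q+1}^k\xi_j$, where $q\le k\le q+T$. If $V$ takes at most $4^b$ values, then $|\mathbb E[S_k\cdot V]|\le C\sqrt\Lambda\,T\,\|V\|$.*

*Proof.* Let $\Pi_j$ be the orthogonal projection on the span of $H_{q+1},\dots,H_{j-1}$, and let $H_j^\perp=H_j-\Pi_jH_j$. With sums over $j\in[q+1:k]$,
$$S_k=\sum_je_jH_j^\perp+\sum_j\Pi_j\xi_j-\sum_j(a_j-\Pi_ja_j).$$
The last sum has norm at most $T$. The middle sum is a martingale, and $\mathbb E|\Pi_j\xi_j|^2\le\mathbb E|\Pi_jH_j|^2=\mathbb E\,\mathrm{rank}\,\Pi_j\le T$. So its $L^2$ norm is also at most $T$.

For the first sum, let $z$ be one of the at most $4^b$ values of $V/|V|$, and put $f_j=z\cdot H_j^\perp$. Since $|e_j|\le1$, it suffices to prove
$$\Big\|\max_z\sum_j|f_j|\Big\|\le C\sqrt\Lambda\,T.\tag{9}$$
The vectors $H_j^\perp$ are pairwise orthogonal, with squared norms at most $\Lambda D$. Hence $\sum_jf_j^2\le\Lambda D$, and
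$$\sum_j|f_j|\le A_z+\sqrt{\Lambda DK_z},\qquad A_z=\sum_j|f_j|\wedge\vartheta,\qquad K_z=\#\{j:|f_j|>\vartheta\}.$$

We have $\mathbb E[f_j^2\mid\mathcal F_{j-1}]=|z-\Pi_jz|^2\le1$. Let $\mu=\frac16\log(\mathrm ex)$. Successive conditioning, with $\mathrm e^y\le1+2y$ on $[0,1]$ and Chebyshev's inequality, gives
$$\mathbb E\,\mathrm e^{A_z/\vartheta}\le\mathrm e^{2T/\vartheta},\qquad\mathbb E\,\mathrm e^{\mu K_z}\le\exp(T\mathrm e^\mu\vartheta^{-2})\le\mathrm e^{3b}.$$
By the first bound, $\max_zA_z$ exceeds $2T+\vartheta(b\log4+y)$ with probability at most $\mathrm e^{-y}$. Thus $\|\max_zA_z\|\le CT$. By the second bound and Jensen's inequality, $\mathbb E\max_zK_z\le Cb/\log(\mathrm ex)\le CT^2/D$. This proves (9). ∎

Consider a block $[q+1:q']$ of length at most $T$, and let all sums run over it. Put $B^2=\sum_k\mathbb E|\Delta_k|^2$ and
$$G=u_{q'}-u_q=\sum_k\Delta_k-\sum_ka_k,$$
so that $\|G\|\le B+T$. Each of $G$ and $a_k$ takes at most $4^b$ values. Orthogonality of martingale differences and Lemma 4 give
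$$\sum_k\mathbb E[\xi_k\cdot\Delta_k]=\mathbb E[S_{q'}\cdot G]+\sum_k\mathbb E[S_{k-1}\cdot a_k]\ge-C\sqrt\Lambda\,T(B+2T).$$
Therefore
$$\sum_k\mathbb E|\xi_k+\Delta_k|^2-\sum_k\mathbb E|\xi_k|^2\ge B^2-2C\sqrt\Lambda\,T(B+2T)\ge-C'\Lambda T^2.$$

For a rounding rule, $\mathbb E|\xi_k|^2\ge\tilde\pi(v|H|^2)-1$. Summing over $\lceil n/T\rceil$ blocks in (8), we obtain
$$\sum_{i=1}^D\hat\sigma^2(h_i)\ge\liminf_n\frac{\mathbb E|Y|^2}n\ge\sum_{i=1}^D\hat\sigma^2_{\rm opt}(h_i)-C\Lambda T.$$
Dividing by $D$ concludes the proof. ∎
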